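# GENERALIZED LIKELIHOOD RATIO TEST FOR NORMAL MIXTURES WITH CORRELATED NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $X=\theta+\xi$ with $\xi\sim N(0,\Sigma)$, where $\Sigma$ is an unknown $n\times n$ correlation matrix with eigenvalues in a fixed interval $[a,b]\subset(0,\infty)$. We ask what happens to the generalized likelihood ratio test (GLRT) of $\theta=0$ when it is computed and calibrated as if the observations were independent. We show that its level tends to the nominal one. If the means are exchangeable and independent of the noise, the law of its p-value merges in the Lévy metric with the law under independence, uniformly over all distributions of the means. For deterministic means we prove a finite-sample inequality. A permutation-invariant event of probability $p$ under one such correlation matrix has probability at most $e^{CN}p^{\gamma}$ under any other. Here $\gamma<a/b$, $N$ is the number of unit intervals occupied by the means, and $C$ depends only on $a,b,\gamma$. Neither the threshold $a/b$ nor the order $N$ can be improved. No stationarity or decay of the correlations is assumed.

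*Key words and phrases:* Correlated noise, detection boundary, generalized likelihood ratio test, generalized maximum likelihood estimator, normal mixture, order statistics.

## 1. Introduction

This paper concerns the generalized likelihood ratio test (GLRT) for normal mixtures when the noise is correlated and the correlation is ignored. For independent $X_i\sim N(\theta_i,1)$, Jiang and Zhang (2016) tested hypotheses on the average marginal density by maximizing $\prod_i f(X_i)$ over all normal location mixtures. They noted that this product is not the true likelihood unless the means are i.i.d., and they mentioned correlation as a topic for further study. The usual response to correlation is to modify a test. However, the average marginal density does not involve the correlations, and the GLRT discards the labels that say which observations are correlated. We therefore ask whether the unmodified test keeps its level and its whole power function.

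For independent data, Zhang (2009) obtained Hellinger rates for the generalized maximum likelihood estimator (GMLE), and Jiang and Zhang (2016, 2019) bounded the divergence rate of the GLRT. For correlated data, Han and Zhang (2026) treated the GMLE as a composite likelihood estimator and obtained convergence rates. Rates do not determine the level or the local power of a test. The higher criticism under dependence was studied by Hall and Jin (2008, 2010) and Delaigle and Hall (2009). Efron (2007) and Delattre and Roquain (2016) described how correlation changes the fluctuations of the empirical distribution. Closest to our approach are two lines of work on unlabelled data. Han and Niles-Weed (2024) bounded the $\chi^2$-divergence between a shuffled sample of independent observations and an i.i.d. sample. Bai and Hsing (2005) and Jiao, Wu, and Xu (2025) treated independent pairs whose matching is lost. Both calculations use a product structure that a general covariance matrix lacks.

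We assume only that the eigenvalues of the correlation matrix stay away from zero and infinity. Our first theorem says that the GLRT then has asymptotically the nominal level. It also says that, up to an arbitrarily small change of level, the test has asymptotically the same power as under independence, uniformly over all exchangeable means. This covers i.i.d. means from any mixing distribution, sparse or dense. The conclusion is special to the test: it fails for the test based on the sample mean. Our second theorem is a large deviation inequality that holds for every sample size, every mean vector and every permutation-invariant event.

Section 2 introduces the model and derives the likelihood of the unlabelled sample. Section 3 states the two theorems and applies them to the two-component Gaussian mixture. Section 4 concludes, and Section 5 contains the proofs.

## 2. The Likelihood of the Unlabelled Sample

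### 2.1. The model and the GMLE

Let $P_{\theta,\Sigma}$ be the law $N(\theta,\Sigma)$ on $\mathbb R^n$. For $0<a\le b$, let $\mathscr S(a,b)$ be the set of covariance matrices with eigenvalues in $[a,b]$, and $\mathscr R(a,b)$ the subset with unit diagonal. Let $f_n$ be the average of the $n$ marginal densities and $F_n$ its distribution function. A set or function is *symmetric* if it is invariant under permutations of the coordinates. The letter $Z$ denotes a standard normal variable or vector, and $\varphi,\Phi$ are the standard normal density and distribution function. We write $d_H^2(f,g)=\int(\sqrt f-\sqrt g)^2$.

Put $\ell_u(z)=e^{uz-u^2/2}$ and $\ell_G=\int\ell_u\,G(du)$. The GLRT statistic for $H_0^*\colon\theta=0$ is

$$\Lambda_n(x)=\sup_G\sum_{i=1}^n\log\ell_G(x_i),\tag{2.1}$$

where $G$ ranges over all distributions on $\mathbb R$. Let $\hat G$ be the maximizer, $\hat\ell=\ell_{\hat G}$ and $\hat f=\hat\ell\varphi$. It is known (Lindsay (1995)) that $\hat G$ has finite support within the range of the data, and that

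$$\Psi(u)\equiv\frac1n\sum_{i=1}^n\frac{\ell_u(x_i)}{\hat\ell(x_i)}\le1,\quad\text{with equality on the support of }\hat G.\tag{2.2}$$

We use two results for $\Sigma=I$. If $\max_i|\theta_i|\le M_n$, then Theorem 1 of Zhang (2009) gives

$$n\,d_H^2(\hat f,f_n)=O_P\big((\log n)^2+M_n(\log n)^{3/2}\big).\tag{2.3}$$

By Corollary 1 of Jiang and Zhang (2016), $\Lambda_n(Z)=O_P((\log n)^2)$.

### 2.2. The product likelihood

Let $Q$ be the law of an i.i.d. sample of size $n$ from $f_n$. Let $L_n$ be the likelihood ratio of the order statistics under $P_{\theta,\Sigma}$ relative to $Q$. For $h$ in the space $L_0^2(f_n)$ of square-integrable functions with mean zero, define $S(h)$ and a self-adjoint operator $V$ by

$$S(h)=n^{-1/2}\sum_{i=1}^nh(X_i),\qquad\langle h,Vh\rangle=\mathrm{Var}_{\theta,\Sigma}\,S(h).$$

**Proposition 1.** *Fix $a,b,B$, and consider any sequence with $\Sigma\in\mathscr S(a,b)$ and $\max_i|\theta_i|\le B$. Then $V$ has an orthonormal eigenbasis $\phi_k$ with eigenvalues $v_k$ bounded away from zero and $\sum_k|v_k-1|=O(1)$. The laws of the order statistics under $P_{\theta,\Sigma}$ and $Q$ are mutually contiguous, and under both*

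$$\log L_n=\frac12\sum_{k\ge1}\Big\{\Big(1-\frac1{v_k}\Big)S(\phi_k)^2-\log v_k\Big\}+o_P(1).\tag{2.4}$$

If $\theta=0$ and $\Sigma\in\mathscr R(a,b)$, we may take for $\phi_k$ the normalized Hermite polynomials $h_k$. Since $|\Sigma_{ij}|\le1-a$ for $i\ne j$ and $\mathrm{tr}\,\Sigma^2\le nb$,

$$v_k=\frac1n\sum_{i,j}\Sigma_{ij}^k,\qquad|v_k-1|\le b(1-a)^{k-2}\quad(k\ge2).\tag{2.5}$$

Proposition 1 rests on two lemmas, stated under its conditions with constants depending only on $a,b,B$. Let $e_0=1$ and $e_k=\sqrt2\cos(k\pi F_n)$, an orthonormal basis of $L^2(f_n)$. Put $D=\lfloor n^{1/40}\rfloor$ and $\mathbf S=(S(e_1),\dots,S(e_D))$. Let $V_D$ be the covariance matrix of $\mathbf S$ under $P_{\theta,\Sigma}$.

**Lemma 1.** *For every symmetric $H\colon\mathbb R^n\to[0,1]$, $\ |E_{\theta,\Sigma}\{H-E_Q(H|\mathbf S)\}|\le Cn^{-c}$.*

**Lemma 2.** *The law of $\mathbf S$ is within $Cn^{-c}$ in total variation of $N(0,V_D)$ under $P_{\theta,\Sigma}$, and of $N(0,I_D)$ under $Q$.*

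## 3. Generalized Likelihood Ratio Test under Correlation

### 3.1. Main results

Let $H_n$ be the distribution function of $\Lambda_n(Z)$. The critical value under independence is given by $H_n(q(n,\alpha))=1-\alpha$. Let $X=\theta+\xi$, where $\theta\sim\Pi$ and $\xi\sim N(0,\Sigma)$ are independent, and put

$$\pi_n(\alpha;\Pi,\Sigma)=P\{\Lambda_n(X)>q(n,\alpha)\}.$$

**Theorem 1.** *Let $0<a\le1\le b$ and $0<\alpha-\epsilon<\alpha+\epsilon<1$. There is $n_0=n_0(a,b,\alpha,\epsilon)$ such that for all $n\ge n_0$, all $\Sigma\in\mathscr R(a,b)$ and all exchangeable laws $\Pi$ on $\mathbb R^n$,*

$$\pi_n(\alpha-\epsilon;\Pi,I)-\epsilon\le\pi_n(\alpha;\Pi,\Sigma)\le\pi_n(\alpha+\epsilon;\Pi,I)+\epsilon.\tag{3.1}$$

Equivalently, the Lévy distance between the laws of the p-value under $\Sigma$ and under $I$ tends to zero uniformly.

**Corollary 1.** *For $0<\alpha<1$, $P_{0,\Sigma}\{\Lambda_n>q(n,\alpha)\}\to\alpha$ uniformly in $\Sigma\in\mathscr R(a,b)$. The same holds for the GLRT of $\theta_1=\dots=\theta_n$ with its critical value under independence.*

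By contrast, $\sqrt n\bar X$ has null variance $v_1$, which tends to $(1+\rho)/(1-\rho)$ when $\Sigma_{ij}=\rho^{|i-j|}$. Thus contiguity alone does not give Theorem 1. We must show that the GLRT is insensitive to the statistics $S(h_k)$ in (2.4), under every alternative.

This takes two lemmas. Let $m_j=\int t^j\,\hat G(dt)$ and $\omega(x)=\sqrt n(|m_1|+m_2)$. With $F_x$ the empirical distribution function of $x$, let $\mathscr X_n$ be the set of $x$ such that

$$\|x\|_\infty\le2(\log n)^2,\qquad\max\big\{d_H(\hat f,\varphi),\|F_x-\Phi\|_\infty\big\}\le(\log n)^2/\sqrt n.$$

**Lemma 3.** (i) *$\Lambda_n$ is convex, even and symmetric, and $m_1=\bar x$. For real $\mu,\sigma$,*

$$\Lambda_n(x+\mu\mathbf 1)=\Lambda_n(x)+n\mu m_1+n\mu^2/2,\qquad\Lambda_n(\sigma x)\ge\Lambda_n(x)+(\sigma-1)nm_2.$$

(ii) *For large $n$, all $x\in\mathscr X_n$ and all $y\in\mathbb R^n$, $\ \Lambda_n(x+y/\sqrt n)\ge\Lambda_n(x)-40\|y\|_\infty\,\omega(x)$.*

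(iii) *Fix $K>0$ and let $\sigma=1-K/\sqrt n$. For large $n$, if $x$ and $\sigma x$ lie in $\mathscr X_n$, then $\Lambda_n(\sigma x)\le\Lambda_n(x)-K\sqrt n\,m_2+C_K$.*

**Lemma 4.** (i) *$\omega(Z)=O_P(1)$.* (ii) *For every $K>0$, $\ \sup_t\{H_n(t+K)-H_n(t)\}\to0$.*

Lemma 3 says that if some small perturbation lowers $\Lambda_n$ substantially, then so does a small shift or rescaling. Anderson's (1955) inequality limits how far shifts and rescalings can lower it, by comparison with the null. This is why no limit theory under the alternative is needed.

Lemma 4(i) is akin to the adaptation results of Zhang and Volgushev (2026) and Han, Shen, and Wu (2026); we prove the form we need. The proof of (ii) combines Hartigan's (1985) widely spaced locations with the coupling method of Chatterjee (2019).

### 3.2. A large deviation inequality

We now allow arbitrary deterministic means and unequal variances. Let $N(\theta)$ be the number of integers $j$ for which $[j,j+1)$ contains some $\theta_i$.

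**Theorem 2.** *Let $0<a\le b$ and $0<\gamma<a/b$. There is $C=C(a,b,\gamma)$ such that for all $n\ge1$, all $\theta\in\mathbb R^n$, all $\Sigma,\Sigma'\in\mathscr S(a,b)$ with the same diagonal, and all symmetric Borel sets $A$,*

$$P_{\theta,\Sigma}(A)\le e^{CN(\theta)}P_{\theta,\Sigma'}(A)^\gamma.\tag{3.2}$$

*If $\theta$ is random, exchangeable and independent of the noise, the unconditional probabilities satisfy (3.2) with $N(\theta)$ replaced by $1$.*

Both features of (3.2) are sharp, already in $\mathscr R(a,b)$ with $a<1<b$. For the exponent, take $\theta=0$, $n$ large, and equicorrelation matrices with $\Sigma\mathbf 1=b\mathbf 1$ and $\Sigma'\mathbf 1=a\mathbf 1$. The event $\{\sqrt n\bar X>t\}$ has probabilities $\Phi(-t/\sqrt b)$ and $\Phi(-t/\sqrt a)$. Letting $t\to\infty$ rules out every $\gamma>a/b$.

For the factor, take $n$ even and $\theta_i=iL$ with $L\to\infty$. Then $N(\theta)=n$, and the order statistics reveal the labels. Let $\Sigma'=I$ and let $\Sigma$ consist of independent pairs with a small correlation $\rho>0$. The event $\{\sum_j\xi_{2j-1}\xi_{2j}>n\rho/4\}$ has probabilities $1-o(1)$ and at most $e^{-cn}$. This rules out a factor $e^{o(N(\theta))}$.

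Theorem 2 transfers to correlated noise any tail bound for a symmetric statistic proved under independence. For example, if the empirical distribution of $\theta$ has $p$-th weak moment $\mu_p$, then $N(\theta)\le2+3(n\mu_p^p)^{1/(1+p)}$. This is $O(n\varepsilon_n^2/\log n)$ in the notation of Jiang and Zhang (2016). Hence their Theorem 1 for deterministic means holds on $\mathscr R(a,b)$ with different constants.

### 3.3. The two-component Gaussian mixture

Let $\rho^*(\beta)$ equal $0$, $\beta-1/2$ and $(1-\sqrt{1-\beta})^2$ on $(0,1/2]$, $(1/2,3/4]$ and $(3/4,1)$, respectively. Suppose a fraction $n^{-\beta}$ of the means equal $\sqrt{2r\log n}$, with $0<r<1$, and the rest vanish. Under independence, the GLRT has power tending to one if $r>\rho^*(\beta)$ (Jiang and Zhang (2016, Theorem 3)). For i.i.d. means, no test separates the hypotheses if $r<\rho^*(\beta)$ (Ingster (1997); Donoho and Jin (2004)). Since $N(\theta)\le2$, Theorem 2 applied in both directions gives the following.

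**Corollary 2.** *Let $\Sigma\in\mathscr R(a,b)$. Consider testing $\theta=0$ against means taking two values, with arbitrary sizes, frequencies and positions. An error probability of a symmetric test tends to zero under $\Sigma$ if and only if it does under $I$. In particular, the GLRT has power tending to one when $r>\rho^*(\beta)$. For i.i.d. means with $r<\rho^*(\beta)$, no symmetric test has both errors tending to zero, even if $\Sigma$ is known.*

Thus the improvement of the boundary achieved by the innovated higher criticism of Hall and Jin (2010) requires the labels.

## 4. Conclusion

Under a bounded condition number, the GLRT needs no asymptotic correction for correlation, and for exchangeable means its power is preserved in the sense of (3.1). We have no rate in Theorem 1, and the convergence may be slow. We have not shown that the change of level in (3.1) can be dropped for every alternative. It can be dropped whenever the power under independence converges to a function of the level that is continuous at $\alpha$. In Theorem 2, we do not know whether $a/b$ can be replaced by $1/b$ in the special case $\Sigma'=I$.

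## 5. Proofs

We use the Gaussian Poincaré, concentration and isoperimetric inequalities in their standard forms. The constants $C,c>0$ may change from line to line.

### 5.1. The likelihood expansion

Here constants depend only on $a,b,B$, and $n$ is large. Write $f=f_n$, $F=F_n$ and $P=P_{\theta,\Sigma}$. Let $\varrho(x,y)$ be the Euclidean distance between the increasing rearrangements of $x$ and $y$.

**Lemma 5.** (i) *$V\preceq(b/a)I$.* (ii) *$F^{-1}\circ\Phi$ is $C$-Lipschitz, so that $\mathrm{Var}_f\,h\le C\int(h')^2f$.* (iii) *If $X\sim P$ and $X'\sim Q$, then $E\varrho^2(X,X')\le C\log\log n$.*

**Proof.** (i) The correlation matrix of $X$ has norm at most $b/a$. By Schur's product theorem, so do its entrywise powers. Expanding each $h(X_i)$ in Hermite polynomials of the standardized $X_i$ gives $\mathrm{Var}\sum_ih(X_i)\le(b/a)\sum_i\mathrm{Var}\,h(X_i)\le(b/a)n\|h\|^2$.

(ii) Let $p=\min\{F(x),1-F(x)\}$. Mills' ratio for each marginal gives $f(x)\ge c(1+|x|)p$. Also $\log(1/p)\le C(1+x^2)$. Hence $\varphi(\Phi^{-1}(p))\le Cp\sqrt{\log(1/p)}\le Cf(x)$.

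(iii) We adapt an argument of Bobkov and Ledoux (2019). Let $\hat F$ be the empirical distribution function of the $\Phi^{-1}(F(X_i))$. Under $P$ or $Q$ it has mean $\Phi$ and, by (i), variance at most $C\Phi(1-\Phi)/n$. By (ii) and the triangle inequality, it suffices to bound $nE\int_0^1(\hat F^{-1}-\Phi^{-1})^2$.

Truncating the two quantile functions at $\pm M$, $M=\sqrt{2\log n}$, changes each by at most $C/n$ in expected squared norm. After truncation the integral equals

$$2\iint_{-M<x<y<M}\big\{(\hat F(x)-\Phi(y))_++(\Phi(x)-\hat F(y))_+\big\}\,dx\,dy.$$

The normal hazard rate is increasing, so for $\Phi(x)<\Phi(y)<\hat F(x)$,

$$\frac{\hat F(x)-\Phi(y)}{\hat F(x)-\Phi(x)}\le\frac{1-\Phi(y)}{1-\Phi(x)}\le\frac{\varphi(y)}{\varphi(x)}.$$

Thus the first term integrates in $y$ to at most $\{\hat F(x)-\Phi(x)\}^2/\varphi(x)$. The second is handled by reflection. Finally, $\int_{-M}^M\Phi(1-\Phi)/\varphi\le C\log M$. ∎

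Put $s=a/4$ and let $g$ be the average marginal density of $N(\theta,\Sigma-sI)$. Then $Th(u)=Eh(u+\sqrt sZ)$ defines a mean-preserving contraction from $L^2(f)$ to $L^2(g)$.

**Lemma 6.** *There are constants $\lambda<1$ and $\delta>0$ such that:* (i) *$\|Th\|\le\lambda\|h\|$ on $L_0^2(f)$;* (ii) *$\|T\|_{HS}\le C$, and $\sum_{k>j}\|Te_k\|^2\le Cj^{-c}$ for $j\ge1$;* (iii) *$\|Th\|^2\le\sum_{k\ge0}(1+k)^{-2\delta}\langle h,e_k\rangle^2$.*

**Proof.** (i) Since $(Th)'(u)=s^{-1/2}\mathrm{Cov}(h(u+\sqrt sZ),Z)$, we have $s\{(Th)'\}^2\le T(h^2)-(Th)^2$. Lemma 5(ii) for $g$ then gives $\|Th\|^2\le C(\|h\|^2-\|Th\|^2)$.

(ii) Let $\varphi_s$ be the $N(0,s)$ density and $K_u(x)=\varphi_s(x-u)/f(x)$, so that $Th(u)=\langle K_u,h\rangle$. Let $f^{(i)},g^{(i)}$ be the $i$th marginal densities. The function $g^{(i)}(u)\varphi_s(x-u)/f^{(i)}(x)$ is a normal density in $u$, with mean $x-s(x-\theta_i)/\Sigma_{ii}$ and variance in $[3s/4,s]$. As $g(u)/f(x)\le\max_ig^{(i)}(u)/f^{(i)}(x)$,

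$$g(u)\varphi_s^2(x-u)/f(x)\le Ce^{-c(x^2+u^2)},\qquad g(u)\|K_u\|^2\le Ce^{-cu^2}.$$

This bounds $\|T\|_{HS}$. Next, $e_kf$ is the derivative of $\sqrt2\sin(k\pi F)/(k\pi)$. Also $|f'|\le C(1+|x|)f$ and $1/f\le Ce^{(|x|+B)^2/(2a)}$. Integration by parts gives $|Te_k(u)|\le k^{-1}\int|K_u'|\le Ck^{-1}e^{Cu^2}$. Therefore

$$\sum_{k>j}\|Te_k\|^2\le C\int\min\{j^{-1}e^{Cu^2},e^{-cu^2}\}\,du\le Cj^{-c}.$$

(iii) Let $We_k=(1+k)^\delta e_k$. By (ii), summed over dyadic blocks, $\|T(W-I)\|_{HS}\le1-\lambda$ for a small constant $\delta$. So $\|TW\|\le1$ on $L_0^2(f)$. The constants split off orthogonally in both spaces, so $\|TW\|\le1$ on $L^2(f)$. ∎

Write $X=Y+\sqrt sZ$ with $Y\sim N(\theta,\Sigma-sI)$, and let $V'$ be the analogue of $V$ for $Y$. Conditioning on $Y$ gives $V=I+T^*(V'-I)T$. Extend $V_D$ by the identity on the span of $\{e_k\colon k>D\}$. Lemmas 5(i) and 6 yield, with $\|\cdot\|_1$ the trace norm,

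$$(1-\lambda^2)I\preceq V\preceq CI,\qquad\|V-I\|_1\le C,\qquad\|V-V_D\|_1\le CD^{-c}.\tag{5.1}$$

**Proof of Lemma 1.** Let $H_0=H-E_Q(H|\mathbf S)$. Each $e_k$ is a polynomial of degree $k$ in $e_1$. If $\sum_ik_i\le D$, the symmetrization of $\prod_ie_{k_i}(x_i)$ is therefore a polynomial in the first $D$ power sums of the $e_1(x_i)$, and hence a function of $\mathbf S$. Being symmetric, $H_0$ is orthogonal in $L^2(Q)$ to all these products. Since $\prod_i(1+k_i)\ge\sum_ik_i$, tensorizing Lemma 6(iii) shows that $H_1=T^{\otimes n}H_0$ has norm at most $D^{-\delta}$ in $L^2(g^{\otimes n})$.

We convert this to a pointwise bound by the Harnack argument of Wang (1997). By a change of mean, the Cauchy–Schwarz inequality and the symmetry of $H_1$,

$$\{EH_1(u+\sqrt sZ)\}^2e^{-\varrho^2(u,u')/s}\le EH_1^2(u'+\sqrt sZ).$$

Let $U\sim N(\theta,\Sigma-2sI)$, and let $U'$ be an i.i.d. sample from its average marginal. Then $U'+\sqrt sZ\sim g^{\otimes n}$. Put $\Delta(u)=E\varrho^2(u,U')$. Averaging over $u'=U'$ and using Jensen's inequality,

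$$|EH_1(u+\sqrt sZ)|\le D^{-\delta}e^{\Delta(u)/(2s)}.$$

The function $\sqrt\Delta$ is $1$-Lipschitz, and $E\Delta(U)\le C\log\log n$ by Lemma 5(iii). Hence $P\{\Delta(U)>s\delta\log D\}\le Cn^{-c}$. As $|H_1|\le1$, we get $|E_PH_0|=|EH_1(U+\sqrt sZ)|\le D^{-\delta/2}+Cn^{-c}$. ∎

**Proof of Lemma 2.** Under $Q$ the $F(X_i)$ are i.i.d. uniform, as they are when $\theta=0$ and $\Sigma=aI$. So it suffices to treat $P$. We use a second-order Poincaré argument (Chatterjee (2009)) and remove a smoothing by integration by parts (cf. Nourdin and Poly (2013)).

Let $S_k=S(e_k)$, which has mean zero. Then $|\nabla S_k|\le CD$, and $\nabla^2S_k$ is diagonal with entries at most $CD^2/\sqrt n$ in absolute value. Take a smooth $\psi\colon\mathbb R^D\to[-1,1]$, and let $\psi_\eta(y)=E\psi(y+\eta Z)$ with $\eta=D^{-5}$.

Let $\tilde X$ be an independent copy of $X$ and $X^t=\theta+t(X-\theta)+\sqrt{1-t^2}(\tilde X-\theta)$. Put

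$$\tau_{kl}=\int_0^1\langle\nabla S_k(X^t),\Sigma\nabla S_l(X)\rangle\,dt.$$

The Gaussian covariance identity gives $E\,S_kh(\mathbf S)=\sum_lE\,\tau_{kl}\partial_lh(\mathbf S)$ for smooth $h$. In particular, $E\tau=V_D$. Each $\tau_{kl}$ is $CD^3/\sqrt n$-Lipschitz in $(X,\tilde X)$, and the second derivatives of $\psi_\eta$ are at most $C\eta^{-2}$. Let $\mathbf W\sim N(0,V_D)$ be independent of the rest. Differentiating $E\psi_\eta(\sqrt t\,\mathbf S+\sqrt{1-t}\,\mathbf W)$ in $t$ gives

$$|E\psi_\eta(\mathbf S)-E\psi_\eta(\mathbf W)|\le C\eta^{-2}\sum_{k,l}E|\tau_{kl}-E\tau_{kl}|\le CD^{15}/\sqrt n.$$

By (5.1), $|E\psi_\eta(\mathbf W)-E\psi(\mathbf W)|\le C\eta\sqrt D$.

It remains to compare $\psi_\eta(\mathbf S)$ with $\psi(\mathbf S)$. Let $\Gamma_{kl}=\langle\nabla S_k,\nabla S_l\rangle$. Its mean is $\int e_k'e_l'f$, so $E\Gamma\succeq c_0I$ by Lemma 5(ii). The matrix $\Gamma$ is $CD^4/\sqrt n$-Lipschitz in the Hilbert–Schmidt norm. Let $\chi$ be a Lipschitz cutoff of $\|\Gamma-E\Gamma\|_{HS}$, equal to $1$ below $c_0/4$ and $0$ above $c_0/2$. Then $P\{\chi\ne1\}\le CD^8/n$.

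For a unit vector $z\in\mathbb R^D$, the field $v=\chi\sum_l(\Gamma^{-1}z)_l\nabla S_l$ satisfies $\langle v,\nabla S_k\rangle=\chi z_k$, $|v|\le C$ and $\|\nabla v\|_{HS}\le CD^3$. Its Gaussian divergence $\langle\Sigma^{-1}(X-\theta),v\rangle-\mathrm{div}\,v$ has second moment at most $E\langle v,\Sigma^{-1}v\rangle+E\|\nabla v\|_{HS}^2$. Integration by parts gives $|E\chi\,\partial_z\psi(\mathbf S+y)|\le CD^3$ for all $y$. Consequently,

$$|E\psi_\eta(\mathbf S)-E\psi(\mathbf S)|\le C(D^8/n+D^{7/2}\eta).$$

All three errors are at most $C/D$. ∎

**Proof of Proposition 1.** The claims on $V$ follow from (5.1). Define two laws $P^*,Q^*$ for the pair consisting of $\mathbf S$ and the order statistics. Draw the first component from $N(0,V_D)$ or $N(0,I_D)$, respectively, and the second from its conditional law under $Q$. By Lemmas 1 and 2, these are within $Cn^{-c}$ in total variation of the laws of the pair under $P$ and $Q$. Moreover,

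$$\log\frac{dP^*}{dQ^*}=\frac12\big\{\langle\mathbf S,(I-V_D^{-1})\mathbf S\rangle-\log\det V_D\big\}.$$

By (5.1) this is bounded in $L^1$ under both $P^*$ and $Q^*$. Mutual contiguity follows, and $\log L_n$ differs from this expression by $o_P(1)$.

Under $Q$, the quadratic form in $S$ associated with a self-adjoint trace class operator is linear in the operator, and its $L^1$ norm is at most the trace norm. So (5.1) allows us to replace $V_D$ by $V$ in both terms. This gives (2.4). ∎

### 5.2. The level and the power

We use repeatedly the Cauchy–Schwarz bound

$$\Big|\int h(f-g)\Big|^2\le2\int(\sqrt f-\sqrt g)^2\int h^2(f+g),\tag{5.2}$$

which holds on any domain of integration. For $x\in\mathscr X_n$, taking $h=z$ and $h=z^2$ gives $|m_1|+m_2\le n^{-1/2+o(1)}$. Taylor's formula in $t$ gives $|\partial_z^j\{\ell_t(z)-1-tz\}|\le Ct^2e^{z^2}$ for $j\le2$. Hence, with $U=\log\log n$ and $J=[-U,U]$,

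$$\sup_J\big(|\hat\ell-1|+|\hat\ell'|+|\hat\ell''|\big)\le n^{-1/2+o(1)}\quad\text{uniformly on }\mathscr X_n.\tag{5.3}$$

**Proof of Lemma 3.** (i) Each $\log\ell_G$ is convex, so $\Lambda_n$ is convex. Evenness and symmetry are clear. The function $\Lambda_n(x)-|x|^2/2$ is unchanged by adding a multiple of $\mathbf 1$ to $x$.

Let $\hat\theta=\hat\ell'/\hat\ell$, a nondecreasing function, and $\hat\theta_i=\hat\theta(x_i)$. The vector $(\hat\theta_i)$, which is the empirical Bayes estimate of Jiang and Zhang (2009), is a subgradient of $\Lambda_n$ at $x$. By (2.2), $\Psi=1$ and $\Psi'=0$ on the support of $\hat G$. Integrating $\Psi'(t)$, $t\Psi(t)$ and $t\Psi'(t)$ against $\hat G$ gives

$$\bar x=m_1,\qquad\frac1n\sum_i\hat\theta_i=m_1,\qquad\frac1n\sum_ix_i\hat\theta_i=m_2.\tag{5.4}$$

These facts prove (i).

(ii) By (5.4) and monotonicity, $n^{-2}\sum_{i,j}|\hat\theta_i-\hat\theta_j||x_i-x_j|=2(m_2-m_1^2)$. Keep only the $j$ with $x_j\le-1$ when $x_i\ge0$, and those with $x_j\ge1$ when $x_i<0$. Each group has at least $n/10$ members. Thus $n^{-1}\sum_i|\hat\theta_i-\hat\theta(0)|\le20m_2$, and so $n^{-1}\sum_i|\hat\theta_i|\le|m_1|+40m_2$. Now apply the subgradient inequality.

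(iii) Let tildes denote quantities computed from $\sigma x$, and put $\mathcal H=\sum_i\{(\tilde f/\hat f)^{1/2}(x_i)-1\}^2$. By (2.2) and $\log y\le y-1-(\sqrt y-1)^2$, we have $\sum_i\log\tilde\ell(x_i)\le\Lambda_n(x)-\mathcal H$. By convexity and (5.4), the same sum is at least $\Lambda_n(\sigma x)+K\sqrt n\,\tilde m_2$. Together with (i),

$$K\sqrt n\,\tilde m_2+\mathcal H\le\Lambda_n(x)-\Lambda_n(\sigma x)\le K\sqrt n\,m_2.\tag{5.5}$$

By (5.3), the function $\{(\tilde f/\hat f)^{1/2}-1\}^2$ has supremum and variation at most $n^{-1+o(1)}$ on $J$. Replacing $dF_x$ by $d\Phi$ and then by $\hat f\,dz$ gives

$$\mathcal H\ge n\int_J\big(\tilde f^{1/2}-\hat f^{1/2}\big)^2-o(1).$$

Let $d=\sqrt n(m_2-\tilde m_2)=\sqrt n\int z^2(\hat f-\tilde f)$, and apply (5.2) on $J$ and on $J^c$. The densities $\hat f,\tilde f$ have eighth moments $O((\log n)^{16})$, and their masses on $J^c$ are smaller than any power of $1/\log n$. So $J^c$ contributes $o(1)$, and $d^2\le C\mathcal H+o(1)$. Since $\mathcal H\le Kd$ by (5.5), $d\le CK+1$. The left inequality in (5.5) now gives (iii). ∎

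For a smooth compactly supported $\zeta$, let $Z_i^\zeta=Z_i+\zeta(Z_i)/\sqrt n$ and $g_\zeta(z)=z\zeta(z)-\zeta'(z)$. For large $n$ the $Z_i^\zeta$ are i.i.d. with density $\varphi\{1+g_\zeta/\sqrt n+O(1/n)\}$. So the likelihood ratio of $Z^\zeta$ relative to $Z$ is

$$\exp\{S(g_\zeta)-\|g_\zeta\|^2/2\}+o(1)\quad\text{in }L^1.\tag{5.6}$$

In the rest of this subsection $S$ is evaluated at $Z$. By (5.6), the two laws are mutually contiguous, and their total variation distance is at most $\|g_\zeta\|+o(1)$. The $g_\zeta$ are dense in $L_0^2(\varphi)$, because a function $h$ with $\int h(\zeta\varphi)'=0$ for all $\zeta$ is constant.

**Proof of Lemma 4.** We work on an event of probability tending to one on which $Z\in\mathscr X_n$, $\|Z\|_\infty\le2\sqrt{\log n}$, and every interval $I$ satisfies

$$|F_Z(I)-\Phi(I)|\le C\big\{(\Phi(I)\log n/n)^{1/2}+\log n/n\big\}.\tag{5.7}$$

Such an event exists by (2.3), Bernstein's inequality and a union bound over a grid of quantiles. Put $\nu(dt)=\sqrt n\,t^2\hat G(dt)$, $Y(u)=S(\ell_u-1)$ and

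$$M(u)=\sqrt n\int(e^{ut}-1)\,\hat G(dt)=\sqrt n\int(\hat\ell-1)\ell_u\,d\Phi.$$

*Step 1: large atoms.* For fixed real $u$, (5.2) gives $M(u)^2\le2(\log n)^4e^{u^2}\{1+\int e^{2ut}d\hat G\}$. The integral is at most $n^{o(1)}$, so $|M(u)|\le n^{o(1)}$ for every $u$. The integral therefore equals $1+M(2u)/\sqrt n=1+o(1)$, and $M(u)=O((\log n)^2)$. Adding $M(u)$ and $M(-u)$ shows that $\int e^{\kappa|t|}d\nu=O((\log n)^2)$ for every $\kappa>0$. Applying this with $\kappa+3$,

$$\int_{|t|>U}e^{\kappa|t|}\,\nu(dt)\to0.\tag{5.8}$$

*Step 2: linearization of (2.2).* Let $w=1/\hat\ell$ and define the entire function

$$r(u)=\sqrt n\{\Psi(u)-1\}-Y(u)+M(u)=\sqrt n\Big\{\int(\hat\ell-1)\ell_u\,d\Phi-\int(1-w)\ell_u\,dF_Z\Big\}.$$

We claim that $|r(u)|\le n^{-1/2+o(1)}$ uniformly for complex $|u|\le U+1$.

Let $I^*=\{|z|\le5\sqrt{\log n}\}$. Outside $I^*$ the first integral is $O(n^{-4})$ and the second vanishes. On $I^*$, $\ell_u$ has supremum and variation at most $n^{o(1)}$. Jensen's inequality gives $\hat\ell(z)\ge e^{zm_1-m_2/2}\ge1/2$ there. Hence, on $I^*$,

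$$|1-w|\le\min\{1,C|\hat\ell^{1/2}-1|\},\qquad0\le(\hat\ell-1)-(1-w)\le C(\hat\ell^{1/2}-1)^2.$$

So replacing $\hat\ell-1$ by $1-w$ changes the first integral by at most $n^{-1+o(1)}$.

As $\hat\ell$ is convex, each of the sets $\{z\in I^*\colon\pm(1-w)>y\}$ is a union of at most two intervals. By Chebyshev's inequality its $\Phi$-measure is at most $Cd_H^2(\hat f,\varphi)/y^2$. Integrating by parts on these intervals, using (5.7), and integrating over $y$,

$$\Big|\int_{I^*}(1-w)\ell_u\,d(F_Z-\Phi)\Big|\le n^{o(1)}\int_0^1\Big\{\frac{\min\{1,d_H(\hat f,\varphi)/y\}}{\sqrt n}+\frac1n\Big\}dy\le n^{-1+o(1)}.$$

This proves the claim.

*Step 3: proof of (i).* Let $t$ be an atom of $\hat G$ with $n^{-1/4}\le|t|\le U$. Cauchy's estimate gives $|r(t)-r(0)|\le t^2$. Since $\Psi(t)\ge\Psi(0)$, we get $M(t)\le Y(t)+t^2$. Also $M'(0)=Y'(0)$ by (5.4). With $k(y)=(e^y-1-y)/y^2>0$ and $Y(u)=\sum_{l\ge1}u^lS(h_l)/\sqrt{l!}$, it follows that for $|t|\le j+1$,

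$$\int k(tt')\,\nu(dt')\le1+R_j,\qquad R_j=\sum_{l\ge2}\frac{(j+1)^l|S(h_l)|}{\sqrt{l!}}.$$

By the Cauchy–Schwarz inequality, $ER_j\le Ce^{0.6(j+1)^2}$. Also $k(y)\ge ce^{3y/4}$ for $y\ge0$. If the set $[j,j+1]\cap[n^{-1/4},U]$ contains an atom, taking it as $t$ shows that the set has $\nu$-mass at most $Ce^{-3j^2/4}(1+R_j)$. Negative atoms are treated in the same way, and $\nu\{|t|<n^{-1/4}\}\le1$. Summing over $j\ge0$ and using (5.8),

$$\int e^{\kappa|t|}\,\nu(dt)=O_P(1)\quad\text{for every }\kappa.\tag{5.9}$$

As $\sqrt n\,m_1=\sqrt n\bar Z$, this proves (i).

*Step 4: proof of (ii).* Fix $K,\epsilon>0$. By convexity and (5.3),

$$\Lambda_n(Z^\zeta)-\Lambda_n(Z)\ge n^{-1/2}\sum_i\hat\theta(Z_i)\zeta(Z_i)=B_n(\zeta)+o_P(1),\qquad B_n(\zeta)=\sqrt n\int\hat\ell'\zeta\,d\Phi.$$

For $j\le m$ let $u_j=jL$ and $\sigma_j^2=e^{u_j^2}-1$. Put

$$\zeta_0=\frac{\epsilon}{2\sqrt m}\sum_{j=1}^m\frac1{\sigma_j}\int_0^{u_j}\ell_u\,du.$$

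Direct calculation gives

$$g_{\zeta_0}=\frac{\epsilon}{2\sqrt m}\sum_j\frac{\ell_{u_j}-1}{\sigma_j},\qquad B_n(\zeta_0)=\frac{\epsilon}{2\sqrt m}\sum_j\frac{M(u_j)}{\sigma_j}.$$

By (2.2), Step 2 and the convexity of $M$, we have $M(u_j)\ge\max\{Y(u_j),u_j\sqrt n\bar Z\}-o(1)$. Let $n\to\infty$ and then $L\to\infty$. These maxima, divided by $\sigma_j$, converge jointly in law to the positive parts of $m$ independent standard normal variables. Also $\|g_{\zeta_0}\|\to\epsilon/2$. We may therefore fix $m$ and then $L$ so that $\|g_{\zeta_0}\|<\epsilon$ and $\liminf_nP\{B_n(\zeta_0)>K+2\}>1-\epsilon$.

The function $\zeta_0$ and its derivative grow at most exponentially. We have $\hat\ell'=m_1+\int t(\ell_t-1)\,d\hat G$ and $\int|\ell_t-1|e^{\kappa|z|}d\Phi\le C_\kappa|t|e^{\kappa|t|}$. So (5.9) gives $\sqrt n\int|\hat\ell'|e^{\kappa|z|}d\Phi=O_P(1)$ for every $\kappa$. A smooth truncation of $\zeta_0$ far enough out thus yields a compactly supported $\zeta$ with $\|g_\zeta\|<\epsilon$ and

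$$\liminf_nP\{\Lambda_n(Z^\zeta)>\Lambda_n(Z)+K\}\ge1-2\epsilon.$$

Uniformly in $t$, then,

$$H_n(t+K)\le P\{\Lambda_n(Z^\zeta)\le t+K\}+\epsilon+o(1)\le H_n(t)+3\epsilon+o(1).\qquad∎$$

**Proof of Theorem 1.** By Lemma 3(i), $\Lambda_n(Z)$ is the sum of the independent terms $n\bar Z^2/2$ and $\Lambda_n(Z-\bar Z\mathbf 1)$, so $H_n$ is continuous. Since $\Lambda_n$ is convex, $H_n$ is log-concave (Prékopa (1973)). Let $p_n=1-H_n\circ\Lambda_n$ be the p-value.

We first show that for every deterministic sequence $\theta$ and every smooth compactly supported $\zeta$,

$$p_n(\theta+Z^\zeta)-p_n(\theta+Z)\to0\quad\text{in probability}.\tag{5.10}$$

Write $X=\theta+Z$ and $X^\zeta=\theta+Z^\zeta$. By passing to subsequences, it suffices to consider two cases.

*Case 1: $nd_H^2(f_n,\varphi)>(\log n)^3$ or $\|\theta\|_\infty>(\log n)^2$.* The arithmetic-geometric mean inequality gives $E\prod_i(\varphi/f_n)^{1/2}(X_i)\le\exp\{-nd_H^2(f_n,\varphi)/2\}$. The choice $G=(1-1/n)\delta_0+\delta_{X_i}/n$ gives $\Lambda_n(X)\ge X_i^2/2-\log n-1$. Under either condition, $\Lambda_n(X)/(\log n)^2\to\infty$ in probability. Hence $p_n(X)\to0$, and by contiguity $p_n(X^\zeta)\to0$.

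*Case 2: neither condition holds.* By (2.3) and Hoeffding's inequality on a grid, $P\{X\in\mathscr X_n\}\to1$. By (5.2), $|\theta|^2/n\to0$. For fixed $K$ and $\sigma=1-K/\sqrt n$, the law of $\sigma X$ thus has bounded Kullback–Leibler divergence from that of $X$. So $P\{\sigma X\in\mathscr X_n\}\to1$ as well.

Fix $0<\beta_0<\beta_1<1$, let $H_n(q_j)=\beta_j$, and put

$$\Delta=q_1-q_0,\qquad R(x)=\Delta+(\Lambda_n(x)-q_0)_+.$$

Lemma 4(ii) gives $\Delta\to\infty$. We claim that

$$\omega(X)/R(X)\to0\quad\text{in probability}.\tag{5.11}$$

Fix $\eta>0$ and an integer $k\ge1$, and take $K=2(k+1)/\eta$. Let $X'$ range over the three vectors $X\pm K\mathbf 1/\sqrt n$ and $\sigma X$. By Lemma 3(i) and (iii), with probability tending to one,

$$\min_{X'}\Lambda_n(X')\le\Lambda_n(X)-K\omega(X)/2+C_K.$$

If $\omega(X)>\eta R(X)$, the right side is at most $q_0-k\Delta$ for large $n$.

Anderson's inequality says that translation cannot increase the centered Gaussian measure of a convex set that is symmetric about the origin. For the two shifts it gives $P\{\Lambda_n(X')\le t\}\le H_n(t)$. For the rescaling it gives

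$$P\{\Lambda_n(\sigma X)\le t\}\le P\{\Lambda_n(\sigma Z)\le t\}\le P\{\Lambda_n(Z)\le t+K\omega(Z)\}=H_n(t)+o(1),$$

uniformly in $t$, by Lemmas 3(i) and 4. By log-concavity, $H_n(q_0-k\Delta)\le(\beta_0/\beta_1)^k$. Hence $\limsup_nP\{\omega(X)>\eta R(X)\}\le3(\beta_0/\beta_1)^k$. Letting $k\to\infty$ proves (5.11).

On the event $\{\Lambda_n(X)\ge q_1,\ \Lambda_n(X^\zeta)\le q_0\}$, the difference $\Lambda_n(X)-\Lambda_n(X^\zeta)$ is at least $R(X)/2$. By Lemma 3(ii) it is at most $40\|\zeta\|_\infty\omega(X)$ when $X\in\mathscr X_n$. So this event has vanishing probability. By contiguity, (5.11) and membership in $\mathscr X_n$ also hold for $X^\zeta$, so the roles of $X$ and $X^\zeta$ can be exchanged. Letting $\beta_0,\beta_1$ run over a fine grid proves (5.10).

Now take any sequences $\theta$ and $\Sigma\in\mathscr R(a,b)$. Let $L_n$ be the likelihood ratio of Proposition 1 for $P_{0,\Sigma}$. For a Lipschitz $\psi\colon[0,1]\to[0,1]$, put $\chi_n=\psi(p_n(\theta+Z))$. We show that

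$$E\{L_n(Z)-1\}\chi_n\to0.\tag{5.12}$$

Every subsequence has a further subsequence along which each $v_k$ in (2.5) converges and $(\chi_n,S(h_1),S(h_2),\dots)$ converges in law to some $(\chi,W_1,W_2,\dots)$. The $W_k$ are i.i.d. $N(0,1)$. Put $W(g)=\sum_k\langle g,h_k\rangle W_k$. By (5.6) and (5.10),

$$E\chi\exp\{W(g)-\|g\|^2/2\}=E\chi$$

for all $g=g_\zeta$, and by density for all $g\in L_0^2(\varphi)$. These exponentials span the square-integrable functions of $(W_k)$, so $E(\chi|W_1,W_2,\dots)=E\chi$. By (2.4) and (2.5), $L_n$ converges jointly with $\chi_n$ to a function of $(W_k)$. It has mean one and is uniformly integrable by contiguity. This proves (5.12).

Since the sequences were arbitrary, (5.12) is uniform in $\theta$ and $\Sigma$. For exchangeable $\Pi$, the function $\phi(z)=\int\psi(p_n(\theta+z))\,\Pi(d\theta)$ is symmetric. Therefore

$$E\phi(\xi)-E\phi(Z)=E\{L_n(Z)-1\}\phi(Z)\to0$$

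uniformly in $\Pi$ and $\Sigma$. Taking $\psi$ between the indicators of $[0,\alpha)$ and $[0,\alpha\pm\epsilon)$ gives (3.1). ∎

**Proof of Corollary 1.** Take $\Pi=\delta_0$ in Theorem 1 and note that $\pi_n(\alpha;\delta_0,I)=\alpha$. By monotonicity, $\sup_t|P_{0,\Sigma}\{\Lambda_n\le t\}-H_n(t)|\to0$. The homogeneity statistic is translation invariant and equals $\Lambda_n-n\bar X^2/2$. The subtracted term has mean at most $b/2$ when $\theta=0$. By Lemma 4(ii), the distribution function of this statistic is also $H_n+o(1)$, under both $\Sigma$ and $I$. ∎

### 5.3. The large deviation inequality

**Proof of Theorem 2.** Partition the indices into $m=N(\theta)$ blocks according to the integer part of $\theta_i$. Call a set or function *invariant* if permutations within blocks preserve it. In this proof, $Q$ is the product law under which each coordinate follows the average marginal density of its block. It depends on $\Sigma$ only through the diagonal. After a translation, Section 5.1 applies to each block with $B=1$.

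Consider the following assertion, in which $C$ depends only on the eigenvalue bounds:

$$P_{\theta,\Sigma}(A)\ge1/2\ \Longrightarrow\ Q(A)\ge e^{-Cm}\quad\text{for all invariant }A.\tag{5.13}$$

*Step 1: for a given $m$, (5.13) for all eigenvalue bounds implies (3.2), and also (3.2) with $Q$ in place of $P_{\theta,\Sigma'}$.* By Lemma 5(ii), $Q$ is a $C$-Lipschitz image of $N(0,I)$. Concentration under $Q$ and (5.13) show that the medians of an invariant $1$-Lipschitz function under $P_{\theta,\Sigma}$ and $Q$ differ by at most $C\sqrt m$.

Fix $t\in(\gamma b,a)$. We may assume that neither $A$ nor its complement is Lebesgue null. The function $\psi(y)=\Phi^{-1}(P\{y+\sqrt tZ\in A\})$ is invariant, and it is $t^{-1/2}$-Lipschitz by the Neyman–Pearson lemma. Let $\mu$ and $\mu'$ be its medians under $N(\theta,\Sigma-tI)$ and $N(\theta,\Sigma'-tI)$. These two laws have the same associated product law $Q_t$, so $\mu\le\mu'+C\sqrt m$.

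Clearly $P_{\theta,\Sigma'}(A)\ge\Phi(\mu')/2$. Under $N(\theta,\Sigma-tI)$, the isoperimetric inequality shows that $\psi$ is stochastically smaller than $\mu+\tau|Z|$, where $\tau^2=(b-t)/t$. Thus

$$P_{\theta,\Sigma}(A)\le2E\Phi(\mu+\tau Z)=2\Phi\big(\mu\sqrt{t/b}\big)\le2\exp\{-t\mu_-^2/(2b)\},$$

where $\mu_-=\max(-\mu,0)$. For $\eta>0$ we have $\Phi(\mu')\ge c_\eta\exp\{-(1+\eta)(\mu'_-)^2/2\}$ and $(\mu'_-)^2\le(1+\eta)\mu_-^2+C_\eta m$. Choosing $\eta$ with $\gamma(1+\eta)^2\le t/b$ gives (3.2). Since $Q=Q_t*N(0,tI)$, the same argument applies with $Q$ on the right side.

*Step 2: (5.13) holds for $m=1$.* For $n$ beyond a fixed $n_0$, this follows from the contiguity in Proposition 1, which holds along arbitrary sequences. For $n\le n_0$, the density $dP_{\theta,\Sigma}/dQ$ is uniformly bounded on a cube of $P_{\theta,\Sigma}$-probability at least $3/4$.

*Step 3: (5.13) holds for all $m$.* Let $T_j$ and $g_j$ be the operator and density of Lemma 6 for block $j$, of size $n_j$. Let $1=\lambda_0>\lambda_1\ge\cdots$ be the singular values of $T_j$. The normalized symmetrized products of its singular functions form an orthonormal basis $\{\phi_{j,l}\}$ of the symmetric functions on the block. Put

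$$\kappa_j(y)=\sum_l\{T_j^{\otimes n_j}\phi_{j,l}(y)\}^2\ge1.$$

As in the calculation of Bai and Hsing (2005), the mean of $\kappa_j$ under $g_j^{\otimes n_j}$ is at most $\prod_{k\ge1}(1-\lambda_k^2)^{-1}$. This is at most $C$ by Lemma 6.

Let $Y\sim N(\theta,\Sigma-sI)$, with blocks $Y_j$. Steps 1 and 2, applied to $Y_j$, and Markov's inequality give $P\{\kappa_j(Y_j)>y\}\le Cy^{-c}$. Hence $E\log\kappa_j(Y_j)\le C$. By Markov's inequality again, $\prod_j\kappa_j(Y_j)\le e^{Cm}$ with probability at least $3/4$, whatever the dependence between blocks.

Expand the indicator of an invariant set $A$ in the products over $j$ of the $\phi_{j,l}$. The Cauchy–Schwarz inequality gives

$$P\{Y+\sqrt sZ\in A\,|\,Y\}^2\le Q(A)\prod_j\kappa_j(Y_j).$$

Therefore $P_{\theta,\Sigma}(A)\le1/4+\{e^{Cm}Q(A)\}^{1/2}$. This proves (5.13), and with it (3.2).

Finally, let $\theta$ be exchangeable and independent of the noise. Then $\phi(z)=P\{\theta+z\in A\}$ is symmetric. Apply (3.2) with zero means to the sets $\{\phi>y\}$, integrate over $y\in(0,1)$, and use Jensen's inequality. This gives $E_{0,\Sigma}\phi\le e^C(E_{0,\Sigma'}\phi)^\gamma$. ∎
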